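# Optimal Error Exponents of Linear Model Order Selection in Heavy-Tailed Noise with Increasing Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Kay showed that, as the noise level $\sigma\to0$ with a fixed number of samples, the minimum description length (MDL) criterion is inconsistent and the exponentially embedded family (EEF) is consistent. We ask how fast the error probability of any rule can vanish in this limit. For nested linear models in noise whose density is comparable to a product of power laws with tail index $\alpha$, we find every achievable pair of overestimation and underestimation exponents, both for known and for unknown $\sigma$. With known $\sigma$, the answer depends only on $\alpha$ and on a Hamming distance $d$ between the models, and it changes form at the Cauchy index $\alpha=1$. In this noise the EEF is consistent, but below the largest order its error probability decays no faster than $(\ln(1/\sigma))^{-1/2}$. For $\alpha\ge1$, a likelihood penalty depending on the order and on $\sigma$ reaches at most two thirds of the optimal exponent as $d\to\infty$.

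**Index Terms**

Consistency, error exponents, exponentially embedded families, heavy-tailed noise, minimum description length, model order selection

## I. Introduction

When a data record cannot be lengthened, the natural limit in which to study model order selection is that of increasing signal-to-noise ratio (SNR). Ding and Kay [1] proved that the Akaike information criterion (AIC) [2] and the MDL with penalty $i\ln N$ [3] keep a positive error probability in this limit, whereas the EEF [4] does not. They also argued that the consistency of the EEF extends to a class of non-Gaussian noises. High-SNR consistency was later established in Gaussian noise for refined forms of the MDL [5], for forms of the Bayesian information criterion [6], and for subset selection [7]–[9]. A criterion for Student-$t$ regression was developed in [10].

These works do not identify the best possible speed of convergence. In Gaussian noise of known variance, lowering $\sigma$ is equivalent to averaging more records. The question then belongs to large-sample theory, where Chambaz [11] bounded the underestimation exponent and showed that a consistent estimator has overestimation exponent zero. In impulsive noise this equivalence fails. A few samples can carry gross errors with a probability that is only polynomially small in $\sigma$.

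The closest work we know for such noise concerns estimation. Jurečková [12] and He, Jurečková, Koenker and Portnoy [13] measured estimators by their tail probabilities at a fixed sample size. For power-law noise, [13] related this measure to the breakdown point. The role of a fixed design in breakdown is studied in [14]. If two models differ in at least $d$ samples, counting gross errors in this spirit suggests an error probability of $\sigma^{\alpha\lceil d/2\rceil}$. The true optimal exponent is larger for every $d\ge2$, because gross errors must also line up in order to imitate the wrong model.

In this paper we prove a lower bound on the two error probabilities of every rule, for linear models in power-law noise, and we construct a rule that meets it in the exponent. This is done for known and for unknown $\sigma$. To our knowledge, neither exponent region has been determined before. The rule follows Hoeffding's idea of ranking observations by their large deviation cost [15]. The accounting in powers of the SNR resembles that of Zheng and Tse [16].

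Section II states the problem. Section III gives the two regions and proves the lower bound, and Section IV constructs the optimal rule. Section V treats the EEF and penalized likelihood. Section VI evaluates the exponents in an example, and Section VII concludes.

## II. Problem Statement

Let $\mathbf h_1,\dots,\mathbf h_M\in\mathbb R^N$ be linearly independent, with $2\le M\le N$. Let $V_i$ be the span of the first $i$ of them, and let $V_0=\{\mathbf 0\}$. We observe
$$\mathbf x=\mathbf s+\sigma\mathbf u ,$$
and say that $\mathbf s$ has order $p$ if $\mathbf s\in V_p\setminus V_{p-1}$, where $1\le p\le M$. The following is assumed throughout.

*Assumption 1):* There are $\alpha,c_1,c_2>0$ such that the probability density function (PDF) of $\mathbf u$ satisfies, for all $\mathbf u$,
$$c_1\prod_{n=1}^N(1+|u_n|)^{-1-\alpha}\le p_{\mathbf U}(\mathbf u)\le c_2\prod_{n=1}^N(1+|u_n|)^{-1-\alpha}.\tag{1}$$

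This covers independent Student-$t$ samples with $\alpha$ degrees of freedom and independent symmetric $\alpha$-stable samples with $\alpha<2$. It also covers Gaussian samples independently contaminated by either law. Such noise lies outside the class treated in [1]. We write $p_\sigma$ for the PDF of $\sigma\mathbf u$.

A *rule* is a Lebesgue measurable, possibly randomized, estimate $\hat p$ of the order. It may depend on the $\mathbf h_i$, on the law of $\mathbf u$, and on $\sigma$. It is *blind* if it does not depend on $\sigma$. For $a,b>0$, a rule *achieves* $(a,b)$ if, for every $p$ and every $\mathbf s$ of order $p$,
$$\Pr\{\hat p>p\}\le\sigma^{a-o(1)},\qquad \Pr\{\hat p<p\}\le\sigma^{b-o(1)}\qquad\text{as }\sigma\to0.\tag{2}$$
The $o(1)$ terms may depend on $\mathbf s$. If $a=b=\eta$, we say that the rule has *error exponent* $\eta$.

Let $\mathrm{wt}(\mathbf v)$ be the number of nonzero entries of $\mathbf v$. For $2\le q\le M$ define
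$$d_q=\min\{\mathrm{wt}(\mathbf v):\mathbf v\in V_q\setminus V_{q-1}\},\qquad \nu_q=N-q+1-d_q,\qquad d_*=\min_q d_q .$$
In coding terms, $d_q$ is the relative minimum distance of two nested codes. Lemma 1 below shows that $\nu_q\ge0$. If all $M\times M$ minors of $[\mathbf h_1,\dots,\mathbf h_M]$ are nonzero, then $d_*=N-M+1$. This is the case for polynomial regression at distinct points and for almost every design.

The letters $c$ and $C$ denote positive constants that do not depend on $\sigma$. We write $t_+=\max(t,0)$ and $L=\lceil\ln(1/\sigma)\rceil$, and take $\sigma<1$.

## III. Limits on the Error Exponents of Any Rule

### A. The Exponent Regions

For integers $d\ge1$ and $\nu\ge0$, and for $\rho>0$, let
$$\mathcal Z_d=\{(z,y)\in[0,\infty)^2:\lfloor z\rfloor+\lfloor y\rfloor\ge d\},$$
$$\begin{aligned}A_\rho(z,y)&=\alpha z+\rho\,(d-1-y)_++\nu\,(\rho-1)_+,\\ B_\rho(z,y)&=\alpha y+\rho^{-1}(d-z)_++\nu\,(\rho^{-1}-1)_+.\end{aligned}\tag{3}$$
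Let $\mathcal R(d)$ be the set of $(a,b)\in(0,\infty)^2$ such that
$$a\le A_\rho(z,y)\quad\text{or}\quad b\le B_\rho(z,y)\qquad\text{for every }(z,y)\in\mathcal Z_d\tag{4}$$
holds with $\rho=1$. Let $\mathcal R^\circ(d,\nu)$ be the set of those pairs for which (4) holds for all $\rho>0$ and, in addition,
$$a\le\alpha(d+\nu),\qquad b\le\alpha(d+\nu-1).\tag{5}$$
Both regions grow with $d$, and the second also grows with $\nu$.

To interpret (3), consider testing zero against an unknown constant with $d$ samples. Suppose that $y$ samples lie within $\sigma$ of zero, and that the other $z=d-y\ge1$ lie within $\sigma$ of a common value. Under the first hypothesis this takes $z$ gross errors and $z-1$ coincidences, so its probability is of order $\sigma^{A_1}$. Under the second it takes $y$ gross errors and $y$ coincidences, so its probability is of order $\sigma^{B_1}$. Either decision incurs one of these costs. The parameter $\rho$ allows the second explanation to use the noise level $\sigma^\rho$.

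**Theorem 1 (Known noise level).** *Under Assumption 1), some rule achieves $(a,b)$ if and only if $(a,b)\in\mathcal R(d_*)$.*

**Theorem 2 (Unknown noise level).** *Under Assumption 1), some blind rule achieves $(a,b)$ if and only if $(a,b)\in\bigcap_{q=2}^M\mathcal R^\circ(d_q,\nu_q)$.*

In both theorems, the condition remains necessary if (2) is required only for Lebesgue almost every $\mathbf s\in V_p$, for each $p$. The limits are therefore not caused by exceptional signals. The following closed forms are derived in Appendix D.

**Corollary 1 (Best error exponent for known $\sigma$).** *Put $d=d_*$. The largest error exponent of a rule is $\eta^*=\alpha$ if $d=1$. For $d\ge2$ it is*
$$\eta^*=\begin{cases}\alpha d-\dfrac{\alpha^2}{\alpha+1},&\alpha\le1,\\[2mm] \dfrac{(\alpha+1)d}{2}-\dfrac1{\alpha+1},&\alpha\ge1,\ d\text{ even},\\[2mm] \dfrac{(\alpha+1)(d-1)}{2}+\dfrac{\alpha^2}{\alpha+1},&\alpha\ge1,\ d\text{ odd}.\end{cases}\tag{6}$$

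**Corollary 2 (Blind rules for generic designs).** *Suppose that $d=d_*=N-M+1\ge2$. Some blind rule achieves $(a,b)$ if and only if $a\le\alpha d$, $b\le\alpha(d-1)$, and*
$$(a-\alpha k)_+\,\big(b-\alpha(d-k)\big)_+\le(d-k)(k-1),\qquad k=2,\dots,d-1.\tag{7}$$
*The largest error exponent of a blind rule is*
$$\eta^\circ=\frac{\alpha d}2+\min_{1\le k\le d-1}\sqrt{\alpha^2(k-d/2)^2+(d-k)(k-1)} .\tag{8}$$
*If $\alpha\le1$, then (7) is redundant and $\eta^\circ=\alpha(d-1)$.*

For these designs, a blind rule thus faces no trade-off between its two exponents when the noise is at least as impulsive as Cauchy noise.

### B. Two Consecutive Models

Fix $q$, and write $V=V_{q-1}$, $W=V_q$, $d=d_q$ and $\nu=\nu_q$. For $\mathbf w\in W$, let $\theta_q(\mathbf w)$ be the coefficient of $\mathbf h_q$. For a set $T$ of sample indices, let $\mathbb R^T$ be the space of vectors supported on $T$. For a subspace $X$, put
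$$\operatorname{rk}_X(T)=\dim(X+\mathbb R^T)-\dim X\le|T|.$$
The full index set has $\operatorname{rk}_V=d+\nu$ and $\operatorname{rk}_W=d+\nu-1$. We call $T$ *separating* if it contains the support of a vector of $W\setminus V$.

**Lemma 1.** *(i) If $T$ is separating, then $\operatorname{rk}_V(T)\ge d$ and $\operatorname{rk}_W(T)=\operatorname{rk}_V(T)-1$.*

*(ii) There is $\gamma\in(0,1]$ such that $\{n:|w_n|\ge\gamma|\theta_q(\mathbf w)|\}$ is separating for every $\mathbf w\in W\setminus V$.*

*Proof:* (i) Take a vector of $W\setminus V$ whose support $I\subseteq T$ is minimal. Then $\mathbb R^I\cap V=\{\mathbf 0\}$, since otherwise subtracting a vector of $V$ would shrink the support. Hence $\operatorname{rk}_V(T)\ge|I|\ge d$. The second claim follows from $V+\mathbb R^T=W+\mathbb R^T$.

(ii) If $T$ is not separating, then $\theta_q$ vanishes on $W\cap\mathbb R^T$. So $|\theta_q(\mathbf w)|\le C_T\max_{n\notin T}|w_n|$ on $W$ for some $C_T$. Choose $\gamma$ with $\gamma C_T<1$ for all such $T$. ■

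From now on, $\mathbf v^*\in W\setminus V$ is a vector of weight $d$, and $S$ is its support. The proof shows that $\mathbb R^S\cap V=\{\mathbf 0\}$.

### C. The Lower Bound

Let $X$ be $V$ or $W$. Consider a family of random pairs $(\mathbf s,\mathbf x)\in X\times\mathbb R^N$ indexed by $\sigma$. We say that it has *cost $\zeta$ at level $\sigma$* if $\mathbf s$ has a PDF bounded by $C$ and supported in a fixed bounded set $K\subset X$, and if the joint PDF is at most $C\sigma^{-\zeta}p_\sigma(\mathbf x-\mathbf s)$.

Let $0\le\psi_\sigma\le1$, and suppose that $E\,\psi_\sigma(\mathbf s+\sigma\mathbf u)=o(\sigma^\zeta)$ for almost every fixed $\mathbf s\in X$. For a pair of cost $\zeta$, dominated convergence gives
$$E\,\psi_\sigma(\mathbf x)\le C\int_K\min\{1,\ \sigma^{-\zeta}E\,\psi_\sigma(\mathbf s+\sigma\mathbf u)\}\,d\mathbf s\to0.\tag{9}$$

The next lemma, proved in Appendix A, supplies one observation with two explanations.

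**Lemma 2.** *Let $(z,y)\in\mathcal Z_d$ and $\rho>0$. There are random triples $(\mathbf s^0,\mathbf s^1,\mathbf x)\in V\times W\times\mathbb R^N$ such that $(\mathbf s^0,\mathbf x)$ has cost $A_\rho(z,y)$ at level $\sigma$, and $(\mathbf s^1,\mathbf x)$ has cost $B_\rho(z,y)$ at level $\sigma^\rho$.*

Suppose that a rule satisfies (2) for almost every signal. Let $\phi(\mathbf x)$ be the probability that it returns an order of at least $q$ on observing $\mathbf x$. Take $\rho=1$, or take any $\rho$ if the rule is blind. In either case the rule uses the same function $\phi$ at the levels $\sigma$ and $\sigma^\rho$.

If $a>A_\rho$ and $b>B_\rho$, then Lemma 2 and (9) give both $E\phi(\mathbf x)\to0$ and $E[1-\phi(\mathbf x)]\to0$. This is impossible, so (4) holds.

It remains to prove (5) for a blind rule. Choose an index set $F$ such that restriction from $X$ to $\mathbb R^F$ is an isomorphism. Let $\mathbf x$ be uniform on any fixed cube. Define $\mathbf s\in X$ by $\mathbf s_F=\mathbf x_F-\sigma\boldsymbol\xi$, where $\boldsymbol\xi$ is independent of $\mathbf x$ and uniform on $[-1,1]^F$.

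The joint PDF of $(\mathbf s,\mathbf x)$ is at most $C\sigma^{-|F|}$. On its support, (1) gives $p_\sigma(\mathbf x-\mathbf s)\ge c\sigma^{-|F|+\alpha(N-|F|)}$. The pair therefore has cost $\alpha(N-\dim X)$.

If $a>\alpha(d+\nu)$, then (9) with $X=V$ shows that $\phi$ integrates to zero over every cube. The rule then always underestimates order $q$, which contradicts $b>0$. Likewise, $b>\alpha(d+\nu-1)$ forces $\phi=1$ almost everywhere, which contradicts $a>0$.

Since $q$ was arbitrary, this proves necessity in Theorems 1 and 2.

## IV. A Rule That Attains the Limits

### A. The Cost of an Explanation

A *profile of length $j\ge1$* is a sequence of index sets $U_0\subseteq U_1\subseteq\cdots$ with $U_\lambda=\{1,\dots,N\}$ for $\lambda\ge j$. A residual vector $\mathbf r$ defines such a profile through
$$U_\lambda=\{n:|r_n|\ge e^{-\lambda}\},\qquad \lambda=0,\dots,j-1.$$
We denote this profile by $[\mathbf r]_j$. It describes $\mathbf r$ as noise of level $e^{-j}$.

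For profiles $U$ and $U'$ of lengths $j$ and $t$, and a subspace $X$, define
$$J_X(U,U')=\alpha\sum_{\lambda<j}|U_\lambda|+\sum_{\lambda<t}\big[\operatorname{rk}_X(U_\lambda\cup U'_\lambda)-\operatorname{rk}_X(U'_\lambda)\big].\tag{10}$$
The first sum charges for the large entries of the true noise. The second charges for the coincidences that let a competing signal leave a residual with profile $U'$. All terms are nonnegative.

Two lemmas drive the construction. They are proved in Appendices B and C.

**Lemma 3.** *Let $X$ be a subspace, $\mathbf g\in\mathbb R^N$ and $\mathbf r=\sigma\mathbf u$. For every integer $t\ge1$ and every real $R$,*
$$\Pr\big\{J_X([\mathbf r]_L,[\mathbf r']_t)\ge R\text{ for some }\mathbf r'\in\mathbf g+\mathbf r+X\big\}\le C(L+1)^N(t+1)^Ne^{-R},$$
*where $C$ depends only on $X$ and the constants in (1).*

**Lemma 4.** *Let $U$ and $U'$ have lengths $j$ and $t$, with $U_0\cup U'_0$ separating. Put $J_0=J_W(U,U')$ and $J_1=J_V(U',U)$. Suppose either that $(a,b)\in\mathcal R^\circ(d,\nu)$, or that $j=t$ and $(a,b)\in\mathcal R(d)$. Then $J_0\ge aj$ or $J_1\ge bt$.*

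### B. The Rule

Let $(a,b)$ lie in the region of Theorem 1 or Theorem 2. Put $\mathcal T=\{L\}$ in the first case and $\mathcal T=\{1,2,\dots\}$ in the second.

Set $\phi_q(\mathbf x)=1$ if there exist $t\in\mathcal T$ and $\mathbf w\in V_q$ with $|\theta_q(\mathbf w)|\ge1/t$ such that
$$J_{V_{q-1}}\big([\mathbf x-\mathbf w]_t,[\mathbf x-\mathbf v]_j\big)<bt-t^{3/4}+\sqrt j\qquad\text{for all }j\in\mathcal T,\ \mathbf v\in V_{q-1}.\tag{11}$$
Otherwise set $\phi_q(\mathbf x)=0$. The rule returns the largest $q\ge2$ with $\phi_q=1$, and returns 1 if there is none. In the second case it is blind.

For fixed $t$ and $j$, the condition on $(\mathbf x,\mathbf w)$ is semialgebraic. Hence $\{\phi_q=1\}$ is an analytic set and is Lebesgue measurable.

### C. Its Error Probabilities

Under order $p$, underestimation requires $\phi_p=0$, and overestimation requires $\phi_q=1$ for some $q>p$. It is therefore enough to study one test. Let $\mathbf r=\sigma\mathbf u$.

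First let $\mathbf s\in W\setminus V$, with $L\ge1/|\theta_q(\mathbf s)|$. If $\phi_q=0$, then (11) fails for $(t,\mathbf w)=(L,\mathbf s)$ at some $j$ and $\mathbf v$. Since $\mathbf x-\mathbf v\in\mathbf s+\mathbf r+V$, Lemma 3 gives
$$\Pr\{\phi_q=0\}\le C(L+1)^Ne^{-bL+L^{3/4}}\sum_{j\ge1}(j+1)^Ne^{-\sqrt j}=\sigma^{b-o(1)}.$$

Next let $\mathbf s\in V$, and suppose that $\phi_q=1$ with witness $(t,\mathbf w)$. Put $\mathbf r'=\mathbf x-\mathbf w\in\mathbf r+W$, $U=[\mathbf r]_L$ and $U'=[\mathbf r']_t$. Define $J_0$ and $J_1$ as in Lemma 4. Taking $(j,\mathbf v)=(L,\mathbf s)$ in (11) gives
$$J_1<bt-t^{3/4}+\sqrt L.\tag{12}$$
We bound $J_0$ from below for large $L$ in three cases. Only the first occurs when $\sigma$ is known.

*Case 1: $L^{3/4}\le t\le L^2$.* We have $\mathbf r-\mathbf r'=\mathbf w-\mathbf s$ and $|\theta_q(\mathbf w-\mathbf s)|\ge1/t$. By Lemma 1(ii), the set $U_{\lambda_0}\cup U'_{\lambda_0}$ is separating for $\lambda_0=\lceil\ln(2t/\gamma)\rceil$. Note that $\lambda_0=O(\ln L)$, so $\lambda_0<\min(L,t)$.

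Delete the first $\lambda_0$ sets of both profiles, which does not increase $J_0$ or $J_1$. Lemma 4 then gives $J_0\ge a(L-\lambda_0)$ or $J_1\ge b(t-\lambda_0)$. The second alternative contradicts (12), because $t^{3/4}\ge L^{9/16}$. Thus $J_0\ge aL-O(\ln L)$.

*Case 2: $t<L^{3/4}$.* By (12), $J_1=O(L^{3/4})$. By (10), $J_1\ge\sum_{t\le\lambda<L}(d+\nu-|U_\lambda|)$. Using (5),
$$J_0\ge\alpha\sum_{t\le\lambda<L}|U_\lambda|\ge\alpha(d+\nu)(L-t)-\alpha J_1\ge aL-O(L^{3/4}).$$

*Case 3: $t>L^2$.* By (10), (5) and (12),
$$J_0\ge\sum_{L\le\lambda<t}(d+\nu-1-|U'_\lambda|)\ge(d+\nu-1)(t-L)-\frac{J_1}\alpha\ge\frac{t^{3/4}}{2\alpha}.$$

Now apply Lemma 3 with $X=W$ and sum over $t$. The first two cases contribute at most $\sigma^{a-o(1)}$, and the third contributes $O(e^{-cL^{3/2}})$. Hence $\Pr\{\phi_q=1\}\le\sigma^{a-o(1)}$. This completes the proofs of Theorems 1 and 2.

## V. Suboptimality of the EEF and of Penalized Likelihood

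In this section $\sigma$ and $p_{\mathbf U}$ are known, and the criteria use the true likelihood. As in [1], let
$$l_{G_i}(\mathbf x)=2\ln\frac{\sup_{\mathbf v\in V_i}p_\sigma(\mathbf x-\mathbf v)}{p_\sigma(\mathbf x)}.$$
The EEF maximizes $EEF(i)$, which equals $l_{G_i}-i[\ln(l_{G_i}/i)+1]$ if $l_{G_i}>i$ and zero otherwise. A *penalized likelihood rule* maximizes $l_{G_i}-\mathrm{pen}_i(\sigma)$, where the $\mathrm{pen}_i$ are arbitrary real functions of $\sigma$.

The following results are proved in Appendix E.

**Theorem 3 (Slow consistency of the EEF).** *Under Assumption 1), the EEF is consistent as $\sigma\to0$. For every signal of order $p<M$ and all small $\sigma$, its error probability is at least $c\,(\ln(1/\sigma))^{-1/2}$.*

**Theorem 4 (Limit of penalized likelihood).** *Under Assumption 1), if a penalized likelihood rule has error exponent $\eta$, then*
$$\eta\le\min\left\{(\alpha+1)\Big\lceil\frac{d_*}3\Big\rceil,\ \ \alpha\Big\lceil\frac{(\alpha+1)d_*}{2\alpha+1}\Big\rceil\right\}.\tag{13}$$

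Comparison with (6) shows that no penalty is optimal when $\alpha\ge1$ and $d_*\ge5$. For fixed $\alpha$, as $d_*\to\infty$, the ratio of (13) to $\eta^*$ tends to $2/3$ if $\alpha\ge1$, and to $(\alpha+1)/(2\alpha+1)$ if $\alpha\le1$. We do not claim that (13) is attained by some penalty.

Appendix E also gives an analogue of the error floor in [1]. For a signal of order $q-1$, a penalized likelihood rule errs with probability at least
$$c\exp\left\{-\frac12\Big(1-\frac1{(\alpha+1)d_q}\Big)(\mathrm{pen}_q-\mathrm{pen}_{q-1})_+\right\}.\tag{14}$$
So the AIC and the MDL with penalty $i\ln N$ are inconsistent in this noise too. The penalty $i\ln(1/\sigma^2)$, whose logarithmic growth is typical of the high-SNR criteria in [5], [6], cannot have an error exponent as large as 1.

## VI. Numerical Examples

Consider the polynomial order problem of [1], with $N=20$ and $M=4$, so that $d_*=17$. The table evaluates (6), (8) and (13) for Student-$t$ noise. No simulation is involved.

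| Tail index | Best rule, $\sigma$ known | Best blind rule | Any penalty, $\sigma$ known | EEF |
|---|---|---|---|---|
| $\alpha=1/2$ | 8.33 | 8 | at most 6.5 | 0 |
| $\alpha=1$ | 16.5 | 16 | at most 12 | 0 |
| $\alpha=3$ | 34.25 | 33.58 | at most 24 | 0 |

In this example, ignorance of $\sigma$ costs less than one unit of exponent. The best blind rule has a larger exponent than every penalized likelihood rule that knows $\sigma$.

## VII. Conclusion

For nested linear models in noise satisfying (1), we have determined the achievable overestimation and underestimation exponents, with and without knowledge of the noise level. The optimal error probability is a power of $\sigma$, while that of the EEF decays no faster than a power of $1/\ln(1/\sigma)$ below the largest order. For $\alpha\ge1$ and $d_*\ge5$, no penalty depending on the order and on $\sigma$ closes the gap.

The results concern exponents at a fixed signal. We make no claim about the computational cost of (11) or its performance at moderate SNR, and nonlinear models remain open.

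## Appendix A: Proof of Lemma 2

Replacing $z$ and $y$ by $\min(z,d)$ and $\min(y,d)$ preserves $\mathcal Z_d$ and does not increase $A_\rho$ or $B_\rho$. So assume $z,y\le d$. Put $k=d-z$, $m=d-y$, $\tau=\sigma^\rho$ and $\epsilon=\min(\sigma,\tau)$.

Since $\lceil k\rceil+\lceil m\rceil\le d$, we can split $S$ into $S_0$ and $S_1$ with $|S_0|=\lceil k\rceil$ and $|S_1|\ge\lceil m\rceil$. Choose $k_n\in[0,1]$ for $n\in S_0$, with sum $k$. Choose $m_n\in[0,1]$ for $n\in S_1$, with sum $m$ and, if $S_1$ is nonempty, with largest value $\min(m,1)$.

Because $\mathbb R^S\cap V=\{\mathbf 0\}$, there is a set $H$ of $\nu$ further indices with $\mathbb R^{S\cup H}\oplus V=\mathbb R^N$. Let $F$ contain the remaining indices. Restriction from $V$ to $\mathbb R^F$ is then an isomorphism.

Take $\mathbf s^0$, $\beta$, $\boldsymbol\xi$ and $\boldsymbol\xi'$ independent and uniform on the unit ball of $V$, on $[1,2]$, on $[-1,1]^N$ and on $[-1,1]^F$, respectively. Define $\mathbf g\in V$ by $\mathbf g_F=\sigma\boldsymbol\xi_F-\tau\boldsymbol\xi'$, so that $\mathbf g=O(\sigma+\tau)$. Set $\mathbf s^1=\mathbf s^0+\beta\mathbf v^*+\mathbf g$ and
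$$x_n=\begin{cases}s^0_n+\sigma^{k_n}\xi_n,&n\in S_0,\\ s^1_n+\tau^{m_n}\xi_n,&n\in S_1,\\ s^0_n+\sigma\xi_n=s^1_n+\tau\xi'_n,&n\in F,\\ s^0_n+\sigma\xi_n,&n\in H,\ \sigma\le\tau,\\ s^1_n+\tau\xi_n,&n\in H,\ \sigma>\tau.\end{cases}$$
On $F\cup H$ we have both $x_n-s^0_n=O(\sigma)$ and $x_n-s^1_n=O(\tau)$. We will use the following consequence of (1):
$$p_\sigma(\mathbf r)\ge c\prod_n\sigma^\alpha(\sigma+|r_n|)^{-1-\alpha}.$$

*The first explanation.* Given $\mathbf s^0$, the vector $\mathbf x_F$ has a PDF at most $\sigma^{-|F|}$. Given also $\boldsymbol\xi_F$ and $\boldsymbol\xi'$, the blocks $S_0$, $H$ and $S_1$ of $\mathbf x$ are independent. Their PDFs are at most $\sigma^{-k}$, $\epsilon^{-\nu}$ and $C\tau^{-(m-1)_+}$.

For the last bound, the coordinate with the largest $m_n$ has a bounded PDF because of $\beta$. Given $\beta$, each other coordinate of $S_1$ has a PDF at most $\tau^{-m_n}$.

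On the support,
$$p_\sigma(\mathbf x-\mathbf s^0)\ge c\,\sigma^{-|F|-\nu}\,\sigma^{\alpha d-(1+\alpha)k}.$$
The ratio of the conditional PDF of $\mathbf x$ to $p_\sigma(\mathbf x-\mathbf s^0)$ is therefore at most
$$C(\sigma/\epsilon)^\nu\,\sigma^{-\alpha(d-k)}\,\tau^{-(m-1)_+}=C\sigma^{-A_\rho(z,y)}.$$

*The second explanation.* For fixed $(\boldsymbol\xi,\boldsymbol\xi')$, the vector $\mathbf s^1$ has a bounded PDF supported in a fixed bounded set $K\subset W$. So the law of $(\mathbf s^1,\boldsymbol\xi,\boldsymbol\xi')$ is at most a constant times the product of the uniform laws on $K$ and on the two cubes.

The vector $\mathbf s^1$ determines $\beta$, and $\mathbf x-\mathbf s^1$ is a function of $(\beta,\boldsymbol\xi,\boldsymbol\xi')$. Fix $\beta$ and let $(\boldsymbol\xi,\boldsymbol\xi')$ be uniform. Conditioning on $\boldsymbol\xi'$ and $\boldsymbol\xi_F$ as before shows that $\mathbf x-\mathbf s^1$ has a PDF at most $\tau^{-|F|}\epsilon^{-\nu}\sigma^{-k}\tau^{-m}$.

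On the support,
$$p_\tau(\mathbf x-\mathbf s^1)\ge c\,\tau^{-|F|-\nu}\,\tau^{\alpha d-(1+\alpha)m}.$$
The ratio is at most
$$C(\tau/\epsilon)^\nu\,\tau^{-\alpha(d-m)}\,\sigma^{-k}=C\tau^{-B_\rho(z,y)}.\qquad■$$

## Appendix B: Proof of Lemma 3

By (1), at the cost of a constant factor, we may assume that $\sigma=e^{-L}$ and that the $u_n$ are independent with PDF $\frac\alpha2(1+|u|)^{-1-\alpha}$.

A profile is determined by its entry times $\kappa_n=\min\{\lambda:n\in U_\lambda\}$. There are thus at most $(L+1)^N(t+1)^N$ pairs $(U,U')$. Fix one pair, with entry times $\kappa_n$ and $\kappa'_n$. It suffices to bound by $Ce^{-J_X(U,U')}$ the probability that $[\mathbf r]_L=U$ and that some $\mathbf r'\in\mathbf g+\mathbf r+X$ has $[\mathbf r']_t=U'$.

First,
$$\Pr\{[\mathbf r]_L=U\}\le\prod_ne^{-\alpha(L-\kappa_n)}=\exp\Big(-\alpha\sum_{\lambda<L}|U_\lambda|\Big).\tag{15}$$
Conditionally on this event, the $r_n$ are independent, and $r_n$ has a PDF at most $Ce^{\kappa_n}$.

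Let $G$ be the quotient map onto $\mathbb R^N/(X+\mathbb R^{U'_0})$, regarded as a matrix with $D$ rows. If $D=0$, the second sum in (10) vanishes and we are done. Otherwise, call $I$ a *basis* if the corresponding columns $G_I$ form an invertible matrix.

Let $\mathcal B=\prod_n[-e^{1-\kappa'_n},e^{1-\kappa'_n}]$. The existence of $\mathbf r'$ implies $G\mathbf r\in-G\mathbf g+G\mathcal B$. If $\mathbf r''$ is independent of $\mathbf r$ and uniform on $\mathcal B$, this in turn implies
$$G(\mathbf r+\mathbf r'')\in-G\mathbf g+2G\mathcal B.\tag{16}$$

The coordinates of $\mathbf r+\mathbf r''$ are conditionally independent, with PDFs at most $Ce^{\min(\kappa_n,\kappa'_n)}$. By conditioning on the coordinates outside a basis, we see that the PDF of $G(\mathbf r+\mathbf r'')$ is at most
$$C\exp\Big(\min_I\sum_{n\in I}\min(\kappa_n,\kappa'_n)\Big),$$
where the minimum is over bases. The volume formula for a linear image of a box [17] gives
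$$\operatorname{vol}(G\mathcal B)=\sum_I|\det G_I|\prod_{n\in I}2e^{1-\kappa'_n}\le C\exp\Big(-\min_I\sum_{n\in I}\kappa'_n\Big).$$

For any profile $(T_\lambda)$, the sum of the entry times over a basis $I$ equals $\sum_\lambda|I\setminus T_\lambda|$. This is at least $\sum_\lambda(D-\operatorname{rank}G_{T_\lambda})$, with equality when $I$ is built by extending a basis of each $T_\lambda$ in turn.

Apply this to the profiles $U_\lambda\cup U'_\lambda$ and $U'_\lambda$. The conditional probability of (16) is at most
$$C\exp\Big(-\sum_{\lambda<t}\big[\operatorname{rank}G_{U_\lambda\cup U'_\lambda}-\operatorname{rank}G_{U'_\lambda}\big]\Big).$$
Since $U'_0\subseteq U'_\lambda$, this sum is the second sum in (10). Multiplying by (15) proves the bound. The constants are uniform because there are finitely many choices of $U'_0$. ■

## Appendix C: Proof of Lemma 4

Let $\bar d=d-1$ if $t>j$ and $U_0\ne\emptyset$, and let $\bar d=d$ otherwise. Define
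$$z_\lambda=\min(|U_\lambda|,d),\qquad y_\lambda=\min(|U'_\lambda|,\bar d).$$
These are nondecreasing sequences of integers. Since $|U_0\cup U'_0|\ge d$, we have $z_0+y_0\ge d$.

Let $J_{0,\lambda}$ and $J_{1,\lambda}$ be the total contributions of index $\lambda$ to $J_0$ and $J_1$. We will assign a weight $\mu_\lambda\in[0,1]$ to each index.

For $\lambda<\min(j,t)$, set $\mu_\lambda=1$. Lemma 1(i) gives
$$J_{0,\lambda}\ge\alpha z_\lambda+(d-1-y_\lambda)_+,\qquad J_{1,\lambda}\ge\alpha y_\lambda+(d-z_\lambda).\tag{17}$$

The remaining indices occur only if $j\ne t$, so (5) is available for them. For an integer $\delta\ge0$, put $\mu(0)=1$ and $\mu(\delta)=(1-\delta/\nu)_+$ for $\delta>0$. The latter is read as zero if $\nu=0$. In all cases,
$$\mu(\delta)\nu=(\nu-\delta)_+,\qquad(1-\mu(\delta))\nu\le\delta.$$

*Indices $j\le\lambda<t$.* Put $\delta=|U'_\lambda|-y_\lambda$ and $\mu_\lambda=\mu(\delta)$. We claim that
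$$\operatorname{rk}_W(U'_\lambda)\le\min(y_\lambda,d-1)+\delta.$$
If $\bar d=d-1$, this is the bound $\operatorname{rk}_W(U'_\lambda)\le|U'_\lambda|$. If $\bar d=d$, then $U_0$ is empty and $U'_\lambda$ is separating, so Lemma 1(i) gives $\operatorname{rk}_W(U'_\lambda)\le|U'_\lambda|-1=d-1+\delta$.

Now $J_{0,\lambda}=d+\nu-1-\operatorname{rk}_W(U'_\lambda)\ge0$ and $J_{1,\lambda}=\alpha(y_\lambda+\delta)$. When $\delta>0$ we have $y_\lambda\ge d-1$, and hence $b-\alpha y_\lambda\le\alpha\nu$ by (5). It follows that
$$J_{0,\lambda}\ge\mu_\lambda\big[(d-1-y_\lambda)_++\nu\big],\qquad J_{1,\lambda}-b\ge\mu_\lambda(\alpha y_\lambda-b).\tag{18}$$

*Indices $t\le\lambda<j$.* Put $\delta=|U_\lambda|-z_\lambda$ and $\mu_\lambda=\mu(\delta)$. Here $J_{1,\lambda}=d+\nu-\operatorname{rk}_V(U_\lambda)\ge0$ and $J_{0,\lambda}=\alpha(z_\lambda+\delta)$. When $\delta>0$ we have $z_\lambda=d$, and hence $a-\alpha z_\lambda\le\alpha\nu$. It follows that
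$$J_{1,\lambda}\ge\mu_\lambda\big[(d-z_\lambda)+\nu\big],\qquad J_{0,\lambda}-a\ge\mu_\lambda(\alpha z_\lambda-a).\tag{19}$$

Finally, define
$$j^*=\sum_{\lambda<j}\mu_\lambda,\quad t^*=\sum_{\lambda<t}\mu_\lambda,\quad z=\frac1{j^*}\sum_{\lambda<j}\mu_\lambda z_\lambda,\quad y=\frac1{t^*}\sum_{\lambda<t}\mu_\lambda y_\lambda,\quad\rho=\frac{t^*}{j^*}.$$
Since $z\ge z_0$ and $y\ge y_0$, the point $(z,y)$ lies in $\mathcal Z_d$. If $j=t$, then $\rho=1$. Summing (17)–(19) and using the convexity of the positive part gives
$$J_0-aj\ge j^*\big(A_\rho(z,y)-a\big),\qquad J_1-bt\ge t^*\big(B_\rho(z,y)-b\big).$$
By (4), at least one right-hand side is nonnegative. ■

## Appendix D: Proofs of Corollaries 1 and 2

*Corollary 1.* Theorem 1 gives $\eta^*=\inf_{\mathcal Z_d}\max(A_1,B_1)$. If $d=1$, then $z\ge1$ or $y\ge1$, so the maximum is at least $\alpha$. The point $(1,0)$ gives equality. Now let $d\ge2$.

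Suppose that $\alpha\le1$. Then $A_1\ge\alpha z+\alpha^2(d-1-y)$ and $B_1\ge\alpha y+d-z$. Hence
$$A_1+\alpha B_1\ge\alpha d+\alpha^2(d-1),$$
which gives the first line of (6) as a lower bound. Equality holds at $(z,y)=(d-\frac\alpha{\alpha+1},\,d-1)$.

Suppose that $\alpha\ge1$. Use $A_1\ge\alpha z+d-1-y$ and $B_1\ge\alpha y+d-z$ in the combinations $A_1+\alpha B_1$ and $\alpha A_1+B_1$. This gives
$$\max(A_1,B_1)\ge\max\Big\{d-\frac1{\alpha+1}+(\alpha-1)y,\ \ d-\frac\alpha{\alpha+1}+(\alpha-1)z\Big\}.$$
If $d=2m$, then $y\ge m$ or $z\ge m+1$. If $d=2m+1$, then $y\ge m+1$ or $z\ge m+1$. Substitution gives the remaining lines of (6) as lower bounds. They are attained at $(m+\frac1{\alpha+1},\,m)$ and $(m+1,\,m+\frac\alpha{\alpha+1})$, respectively. ■

*Corollary 2.* Here $d_M=d$, $\nu_M=0$, and $d_q\ge d$ for all $q$. By monotonicity, the region in Theorem 2 is $\mathcal R^\circ(d,0)$.

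Assume (5). Condition (4) fails at $(z,y)$ for some $\rho$ exactly when $a>\alpha z$, $b>\alpha y$, and
$$\frac{a-\alpha z}{d-z}\cdot\frac{b-\alpha y}{d-1-y}>1.$$
By (5), the denominators are positive, and the two factors are nonincreasing in $z$ and $y$. It is therefore enough to test integer points with $z+y=d$, which gives (7).

Solving (7) with $a=b$ gives (8), where the term $k=1$ accounts for $b\le\alpha(d-1)$. Under (5), the left side of (7) is at most $\alpha^2(d-k)(k-1)$. So (7) is redundant when $\alpha\le1$. ■

## Appendix E: Proofs of Theorems 3 and 4

Define
$$D_i(\mathbf x)=\inf_{\mathbf v\in V_i}\sum_n\ln\big(1+|x_n-v_n|/\sigma\big).$$
By (1), uniformly in $\mathbf x$ and $\sigma$,
$$l_{G_i}=2(\alpha+1)(D_0-D_i)+O(1).\tag{20}$$

We will use the following fact. Suppose that $\mathrm{wt}(\mathbf y-\mathbf v)\ge k$ for all $\mathbf v\in V_i$. Then $\mathbf y$ lies at a positive distance from the finitely many subspaces $V_i+\mathbb R^T$ with $|T|<k$. Consequently,
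$$D_i(\mathbf x)\ge kL-O(1)\quad\text{on a fixed neighborhood of }\mathbf y.\tag{21}$$

*An overfitting event.* Let $\mathbf s\in V=V_{q-1}$ and $d=d_q$. For large $\omega$, consider the event that $\mathbf u=\beta\mathbf v^*+\boldsymbol\xi$ for some $\beta\in[\omega,2\omega]$ and $\|\boldsymbol\xi\|_\infty\le1$. This set has volume at least $c\omega$, so its probability is at least $c\,\omega^{1-(\alpha+1)d}$.

On this event, $D_q=O(1)$. By Lemma 1(ii), every residual from $V$ has at least $d$ entries of magnitude at least $c\sigma\omega$, so $D_{q-1}\ge d\ln\omega-O(1)$.

Given $\Delta\ge0$, take $\omega=C\exp\{\Delta/(2(\alpha+1)d)\}$ with $C$ large. By (20), $l_{G_q}-l_{G_{q-1}}>\Delta$ on the event. This proves (14). In particular, the event has probability at least $ce^{-\Delta/2}$.

*Proof of Theorem 3.* Let $\mathbf s$ have order $p$, and restrict $\mathbf u$ to any fixed bounded set. Then $l_{G_i}=2(\alpha+1)\mathrm{wt}(\mathbf s)L+O(1)$ for $i\ge p$. By (21), $l_{G_i}\le l_{G_p}-2(\alpha+1)L+O(1)$ for $i<p$. Since $EEF(i)\le l_{G_i}$,
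$$EEF(p)-EEF(i)\ge\begin{cases}(i-p)\ln L-O(1),&i>p,\\ 2(\alpha+1)L-p\ln L-O(1),&i<p.\end{cases}$$
Both bounds tend to infinity. The bounded set can have probability arbitrarily close to one, so the EEF is consistent.

For $p<M$, use the overfitting event with $q=p+1$ and $\Delta=\ln L+C_1$. On this event, $l_{G_p}$ and $l_{G_{p+1}}$ both equal $2(\alpha+1)\mathrm{wt}(\mathbf s)L+O(\ln L)$. Therefore
$$EEF(p+1)-EEF(p)=l_{G_{p+1}}-l_{G_p}-\ln L+O(1),$$
where, for small $\sigma$, the last term is bounded independently of $C_1$. A large $C_1$ makes the difference positive. The event has probability at least $cL^{-1/2}$. ■

*Proof of Theorem 4.* Choose $q$ with $d=d_q=d_*$, and put $\Delta=\mathrm{pen}_q-\mathrm{pen}_{q-1}$. By (14), an error exponent $\eta>0$ requires $\Delta\ge2(\eta-o(1))L$. Take the true signal to be $\mathbf v^*$, which has order $q$. By (20), for fixed $\eta'<\eta$ and small $\sigma$, the rule errs whenever
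$$(\alpha+1)(D_{q-1}-D_q)\le\eta'L+O(1).\tag{22}$$
It therefore suffices to exhibit, for each of the two terms $\eta'$ in (13), an event of probability at least $c\sigma^{\eta'}$ on which (22) holds.

For the first term, let $k=\lceil d/3\rceil$. Obtain $\mathbf y$ from $\mathbf v^*$ by setting $k$ nonzero entries to zero. The event $\|\mathbf x-\mathbf y\|_\infty\le\sigma$ has probability at least $c\sigma^{(\alpha+1)k}$. On it, $D_{q-1}\le(d-k)L+O(1)$.

By the triangle inequality for Hamming distance, $\mathrm{wt}(\mathbf y-\mathbf w)\ge d-k$ for $\mathbf w\in V$, and $\mathrm{wt}(\mathbf y-\mathbf w)\ge k$ for $\mathbf w\in W\setminus V$. So (21) gives
$$D_{q-1}-D_q\le(d-2k)_+L+O(1)\le kL+O(1).$$
This is (22) with $\eta'=(\alpha+1)k$.

For the second term, let $k=\lceil(\alpha+1)d/(2\alpha+1)\rceil$. If $k=d$, the bound $\eta\le\alpha d$ follows from Theorem 1 at $(z,y)=(d,d-1)$. Otherwise choose $I\subset S$ with $|I|=k<d$.

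Then $\mathbb R^I\cap W=\{\mathbf 0\}$, because $\mathbb R^S\cap V=\{\mathbf 0\}$ and no vector of $W\setminus V$ has weight below $d$. By a dimension count, some $\mathbf y\in\mathbb R^I$ lies outside every subspace $W+\mathbb R^T$ with $|T|<k$.

Consider the event that $\sigma\mathbf u_I$ lies in a small fixed neighborhood of $\mathbf y_I$ and that $|u_n|\le1$ for $n\notin I$. Its probability is at least $c\sigma^{\alpha k}$. On it, $D_{q-1}\le dL+O(1)$, and (21) applied at $\mathbf v^*+\mathbf y$ gives $D_q\ge kL-O(1)$. Since $(\alpha+1)(d-k)\le\alpha k$, (22) holds with $\eta'=\alpha k$. ■
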